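# Optimality of Laplacian-regularized density estimation over arbitrary domains

Claude

*Autonomous unpublished manuscript*

## Abstract

We study DE-PDE, the penalized likelihood density estimator of Ferraccioli et al. (2021), on an arbitrary domain of finite volume in dimension at most three. Nothing is assumed about the boundary. The log-density is assumed bounded, with Neumann Laplacian bounded in $L^2$. We prove that, for every $\beta\in(1/2,1)$, DE-PDE attains squared Hellinger risk $O(n^{-\beta})$ over this class on every domain on which some estimator does. For each $\beta\in(0,1/2)$ this fails on a suitable planar domain, for all smoothing parameters in $(0,1]$. In the plane we also characterize the domains concerned. In particular, the classical rate $n^{-2/3}$ is attainable if and only if the number of separate "rooms" with area at least $a$ and capacity-to-area ratio at most $\Lambda$ is $O(\Lambda+a^{-1/3})$. The proof rests on a formula for the minimax risk on every domain, valid up to an additive term $1/n$ and factors that do not depend on the domain.

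**Keywords:** differential regularization; minimax risk; Neumann Laplacian; capacity; irregular domains.

## 1 Introduction

Spatial data are often confined to regions cut by rivers, coastlines and other barriers. For such data Ferraccioli et al. (2021) estimate a density $f=e^g$ by penalizing the likelihood with $\lambda\int_\Omega(\Delta g)^2$, under Neumann boundary conditions. Their estimator, DE-PDE, smooths within the domain and not across its barriers, and it performs well on a horseshoe and on the city of Portland.

The accompanying theory does not describe the effect of the shape. It gives the error bound $O(\lambda+n^{-1}\lambda^{-1/2})$, hence the rate $n^{-2/3}$, by the method of Silverman (1982) and Gu and Qiu (1993). The argument uses Weyl's law, which requires a regular boundary, and it places an assumption on the estimator itself. Two questions remain. How complicated can a domain be before estimation becomes harder? And is DE-PDE still as good as any other method when it does?

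Other work also relies on sufficient geometric conditions. Nakagawa et al. (2026) analyse a spectral version of the diffusion estimator of Botev et al. (2010) on piecewise smooth domains. Cleanthous et al. (2020) assume volume doubling and Gaussian heat kernel bounds. Bertin et al. (2025) and Bertin and Klutchnikoff (2026) obtain pointwise minimax rates at singular boundary points, with smoothness measured by Euclidean polynomial approximation. General minimax theory expresses the risk through local metric entropy (see, e.g., Shrotriya and Neykov, 2023), but does not say how that entropy depends on the domain.

We answer both questions for bounded log-densities whose Neumann Laplacian is bounded in $L^2$. The main result, Theorem 3.4, shows that for $1/2<\beta<1$ and in dimension at most three, **DE-PDE attains the rate $n^{-\beta}$ on exactly those domains on which that rate can be attained at all**. No assumption on the estimator or on the spectrum is needed. In the plane, these domains are characterized by counting regions that lie behind narrow openings. The criterion for the rate $n^{-2/3}$ can hold when the Poincaré inequality fails, and it can fail when the boundary has finite length.

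Several ingredients come from elsewhere. The use of capacities on irregular domains follows Maz'ya (2011), and the use of a supremum bound to discount small sets is the idea behind the weak Poincaré inequalities of Röckner and Wang (2001). Our approximation spaces are built from a concentration operator, as in Slepian and Pollak (1961). A Gaussian prior derived from a dual program appears in Juditsky and Nemirovski (2018). The passage from vector-valued maps to disjoint sets adapts Lee et al. (2014). Finally, we control the nonlinear estimator by using a diffusion smoother of the kind in Botev et al. (2010) as a feasible point of its dual problem.

Section 2 introduces the setting and Section 3 states the results. Section 4 constructs an estimator that attains the minimax bound on every domain. Section 5 gives examples, and Section 6 lists open questions. The proofs are in the appendices.

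## 2 Differential regularization on an arbitrary domain

A *domain* is a connected open set $\Omega\subset\mathbb R^d$ of finite volume, rescaled so that $|\Omega|=1$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$.

The Neumann Laplacian $A=-\Delta$ is the nonnegative self-adjoint operator associated with the form $\int|\nabla u|^2$ on $H^1(\Omega)$. The operators $e^{-tA}$ and $G_t=(I+tA)^{-1}$ preserve positivity, constants and integrals (Davies, 1989), and hence do not increase the supremum norm.

We observe independent $X_1,\dots,X_n$ with density $f_0=e^{g_0}$, law $P$ and empirical measure $P_n$. For $s,B,R>0$, let
$$\mathcal F_s=\Big\{f=e^g:\ \int f=1,\ \ \|g\|_\infty\le B,\ \ g\in D(A^{s/2}),\ \ \|A^{s/2}g\|^2\le R\Big\}.$$
The case $s=2$ corresponds to Assumption 1 of Ferraccioli et al. (2021) together with their boundary condition. We use the losses
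$$h^2(f,f_0)=\|\sqrt f-\sqrt{f_0}\|^2\ \le\ \mathrm{KL}(f,f_0)=\int f\log(f/f_0).$$
The minimax risk is $\mathcal R_n=\inf_{\hat f}\sup_{f_0\in\mathcal F_s}\mathbb E\,h^2(\hat f,f_0)$.

Let $d\le3$ and $\delta(x)=\operatorname{dist}(x,\partial\Omega)$. By interior elliptic regularity, every $v\in D(A)$ is continuous in $\Omega$, and
$$|v(x)|\le C\big(r^{-d/2}\|v\|+r^{2-d/2}\|Av\|\big),\qquad 0<r\le\delta(x).\tag{1}$$
The DE-PDE functional
$$L(g)=-P_ng+\int_\Omega e^g+\lambda\|Ag\|^2,\qquad g\in D(A),\tag{2}$$
is therefore well defined, with values in $(-\infty,\infty]$. On a bounded $C^2$ domain, $D(A)$ is the space of $H^2$ functions with zero normal derivative used by Ferraccioli et al. (2021).

By (1), $G_tu(x)=\langle k_{t,x},u\rangle$ for a probability density $k_{t,x}\in L^2$. We set
$$\sigma_t(x)=\|k_{t,x}\|=\sup\{|v(x)|:\ \|v+tAv\|\le1\}.$$

### 2.1 Rooms

A *system of rooms of rate at most $\Lambda$* is a finite family of sets $K_i\subset\Omega$ of positive measure that admit cutoffs $\psi_i\in H^1(\Omega)$ with
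$$\mathbf 1_{K_i}\le\psi_i\le1,\qquad \psi_i\psi_j=0\ \ (i\ne j),\qquad \int|\nabla\psi_i|^2\le\Lambda|K_i|.$$
The rate is a ratio of capacity to volume. A ball of radius $r$ well inside $\Omega$ is a room of rate $O(r^{-2})$. A region behind a narrow opening can have a much smaller rate.

Let $N(a,\Lambda)$ be the largest number of rooms in such a system when all have volume at least $a$. Taking the supremum over all systems of rate at most $\Lambda$, let
$$M_n(\Lambda)=\sup\sum_i\min\{|K_i|,1/n\}.$$

We also need a relaxation of $M_n$. A map $F\in H^1(\Omega;\mathbb R^k)$, with $k$ arbitrary, is *$(n,\Lambda)$-admissible* if
$$|F|\le1,\qquad \int(e\cdot F)^2\le\frac1n\ \text{ for all unit vectors }e,\qquad \int|\nabla F|^2\le\Lambda\int|F|^2 .$$
Let $W_n(\Lambda)$ be the supremum of $\int|F|^2$ over admissible maps. The constant $n^{-1/2}$ is admissible, so $1/n\le W_n(\Lambda)\le1$.

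## 3 Theoretical properties

### 3.1 Well posedness

On an arbitrary domain a minimizing sequence of (2) is not guaranteed to converge in $D(A)$. The corresponding densities always converge.

**Theorem 3.1.** *Let $d\le3$ and $\lambda>0$. For every sample, $\inf L>-\infty$, and there is a probability density $\hat f_\lambda$ such that $e^{g_k}\to\hat f_\lambda$ in $L^1$ for every minimizing sequence $(g_k)$.*

*Proof.* See Appendix A. □

We call $\hat f_\lambda$ the DE-PDE estimator. It equals $e^{\hat g}$ whenever a minimizer $\hat g$ exists.

### 3.2 The minimax risk of a domain

**Theorem 3.2.** *Let $\Omega$ be a domain in any dimension, let $s,B,R>0$ and $n\ge1$, and put*
$$\rho_n=\sup_{\Lambda>0}\min\{W_n(\Lambda),\,R\Lambda^{-s}\}.$$
*There are constants $c,C>0$, depending only on $s$ and $B$, such that*
$$c\rho_n\le\mathcal R_n+\frac1n\le C\rho_n.\tag{3}$$
*If $d=2$, there is an absolute constant $C_0$ such that*
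$$M_n(\Lambda)\le W_n(\Lambda)\le C_0M_n(C_0\Lambda).\tag{4}$$
*In the plane, (3) therefore also holds with $M_n$ in place of $W_n$.*

*Proof.* See Appendix B. □

The formula has a direct reading. Estimating the level of the density in a room costs $1/n$, while ignoring the room costs its area. Smoothness limits the total cost of rooms of rate $\Lambda$ to $R\Lambda^{-s}$. In the plane, no other feature of the domain affects the order of the risk.

### 3.3 A risk bound for the estimator

Define
$$Q(t,y)=\int_\Omega\min\Big\{1,\frac{\sigma_t(x)^2}{y}\Big\}dx,\qquad T_n(\lambda)=\sum_{j\ge0}Q\big(2^{-j}\sqrt\lambda,\ 4^jn\big).$$

**Theorem 3.3.** *Let $d\le3$, $g_0\in D(A)$ and $\|g_0\|_\infty\le B$. For all $n\ge1$ and $\lambda>0$,*
$$\mathbb E\,\mathrm{KL}(\hat f_\lambda,f_0)\le\mathbb E\,[L(g_0)-\inf L]\le2\lambda\|Ag_0\|^2+C\min\Big\{T_n(\lambda),\ \frac1n\int\sigma_{\sqrt\lambda}^2\Big\},$$
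*where $C$ depends only on $B$.*

*Proof.* See Appendix C. □

**Remark.** The integral $\int\sigma_t^2=\operatorname{tr}G_t^2$ is the usual effective dimension, and is infinite when the spectrum is not discrete. The truncation in $T_n$ allows a useful bound in that case too. The proof also applies if (2) is minimized over any subspace of $D(A)$ containing $g_0$ and the constants.

### 3.4 Optimality of the estimator

**Theorem 3.4.** *Let $\Omega$ be a domain in dimension $d\le3$. Let $s=2$, $B,R>0$ and $1/2<\beta<1$, and put $\gamma=2(1-\beta)/\beta$. The following are equivalent.*

*(i) There is $C_1$ such that $\mathcal R_n\le C_1n^{-\beta}$ for all $n$.*

*(ii) There is $C_2$ such that, for all $n$ and all $0<\lambda\le1$,*
$$\sup_{f_0\in\mathcal F_2}\mathbb E\,\mathrm{KL}(\hat f_\lambda,f_0)\le C_2\big(\lambda+n^{-1}\lambda^{-\gamma/2}\big).$$

*If $d=2$, they are also equivalent to the following.*

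*(iii) There is $C_3$ such that $N(a,\Lambda)\le C_3(\Lambda^\gamma+a^{\beta-1})$ for all $0<a\le1$ and $\Lambda>0$.*

*Each of the constants can be bounded in terms of any other and of $\beta,B,R$, with no further dependence on $\Omega$.*

*Proof.* See Appendix D. □

With $\lambda=n^{-\beta}$, the bound in (ii) is $2C_2n^{-\beta}$. For $\beta=2/3$, (ii) is the bound $\lambda+n^{-1}\lambda^{-1/2}$ of Ferraccioli et al. (2021), with $\mathrm{KL}$ in place of their symmetrized divergence. On a planar domain it holds if and only if
$$N(a,\Lambda)=O\big(\Lambda+a^{-1/3}\big).\tag{5}$$
When (5) fails, no estimator has maximal risk $O(n^{-2/3})$. The first term in (5) is Weyl's law. The second permits infinitely many almost closed rooms, provided that they shrink fast enough.

**Remark.** The exponent $\beta$ need not be known. From $m$ fixed densities and $n$ observations, one can select a density whose squared Hellinger risk is at most an absolute constant times the sum of the smallest squared distance to $f_0$ and $\log(2m)/n$ (Birgé, 2006). Compute $\hat f_\lambda$ on half of the sample for dyadic $\lambda\in[1/n,1]$, and select with the other half. This one procedure has squared Hellinger risk $O(n^{-\beta})$ whenever (i) holds.

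## 4 An estimation procedure for all domains

Section 5 shows that DE-PDE can be suboptimal at rates slower than $n^{-1/2}$. The upper bound in (3) is attained instead by a finite-dimensional likelihood estimator, based on the following lemma.

**Lemma 4.1.** *For every $n$ and $\Lambda$ there is a space $S$ of smooth functions in $D(A)$, with $\dim S\le4nW_n(\Lambda)$, such that for every $s>0$ and every bounded $g\in D(A^{s/2})$,*
$$\operatorname{dist}(g,S)^2\le8W_n(\Lambda)\|g\|_\infty^2+9(2/\Lambda)^s\|A^{s/2}g\|^2 .$$

*Proof.* See Appendix B.1. □

Choose $\Lambda$ so that $R\Lambda^{-s}=2\rho_n$. Let $\Psi$ be the $C^2$ function that equals $\exp$ on $[-B,B]$ and is quadratic on each of the two remaining half-lines. Set
$$\hat u=\arg\min_{u\in S}\Big\{\int\Psi(u)-P_nu\Big\}.\tag{6}$$
The estimate is obtained by clipping $\hat u$ to $[-B,B]$, exponentiating and normalizing. Appendix B.2 shows that its risk is at most $C\rho_n$.

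## 5 Examples

### 5.1 Polygonal domains

Suppose that a planar domain is triangulated by $K$ triangles of diameter at most $\ell$, with no condition on their angles. Divide each triangle into $j^2$ congruent ones. A convex set of diameter $\ell/j$ has Neumann spectral gap at least $\pi^2j^2/\ell^2$ (Payne and Weinberger, 1960). By Neumann bracketing, $A$ has at most $2K(1+\ell^2\Lambda)$ eigenvalues in $[0,\Lambda]$. Hence $\operatorname{tr}G_t^2\le2K(1+\ell^2/t)$, and Theorem 3.3 gives
$$\sup_{f_0\in\mathcal F_2}\mathbb E\,\mathrm{KL}(\hat f_\lambda,f_0)\le2\lambda R+\frac{CK}{n}\Big(1+\frac{\ell^2}{\sqrt\lambda}\Big),$$
with $C$ depending only on $B$.

### 5.2 A square with infinitely many horseshoe-shaped holes

Fix $p>1$ and a real number $q<p$. For each generation $j\ge1$, place $2^j$ discs of radius $3r_j$ in the unit square, where $r_j=c\,2^{-pj/2}$. For small $c$ the discs can have disjoint closures, with generation $j$ in a horizontal strip of height $O(r_j+2^jr_j^2)$. Stack these strips consecutively so that they accumulate at the bottom edge.

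In each disc remove the closed concentric annulus with radii $r_j$ and $2r_j$, except for an open sector of angle $\theta_j=2^{(q-p)j}$. Let $\Omega_{p,q}$ be the remaining domain, rescaled to unit area. Its inner discs are rooms with area of order $2^{-pj}$ and rate of order $2^{qj}$.

**Theorem 5.1.** *Let $\Omega=\Omega_{p,q}$, $s=2$ and $b=\max\{p-1,2q\}$.*

*(a) $\mathcal R_n\asymp n^{-\beta}$, where $\beta=\min\{2/3,\ b/(b+1)\}$.*

*(b) If $q>0$, $p+2q<2$ and $f_0=1$, then*
$$\inf_{0<\lambda\le1}\mathbb E\,h^2(\hat f_\lambda,f_0)\ge c\,n^{-(p-1)/(2-p-2q)}.$$

*The constants may depend on $\Omega,B,R$.*

*Proof.* See Appendix E. □

Three choices of the parameters are instructive.

- For $p\ge3$ and $q<0$ the rates of the rooms tend to zero, so the Poincaré inequality fails. DE-PDE nevertheless attains $n^{-2/3}$.
- For $2<p<3$ and $q\le0$ the boundary has finite length, yet the minimax rate is only $n^{-(p-1)/p}$. DE-PDE attains this rate.
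- Given $0<\beta<1/2$, take $2q=\beta/(1-\beta)$ and $p$ close to $1$. The minimax rate is $n^{-\beta}$, while the exponent in (b) is arbitrarily small. The threshold $1/2$ in Theorem 3.4 therefore cannot be lowered.

The last case parallels the suboptimality of minimum contrast estimators over large classes found by Birgé and Massart (1993).

## 6 Discussion and open questions

For polynomial rates faster than $n^{-1/2}$, no shape of the domain puts DE-PDE at a disadvantage over $\mathcal F_2$. In the plane, the attainable rate is decided jointly by the number, area and capacity of the rooms.

The endpoint $\beta=1/2$ remains open. Our bounds concern $\mathrm{KL}(\hat f_\lambda,f_0)$, and hence the Hellinger and total variation distances, but not the divergence with its arguments reversed. They apply to the continuous problem (2), and the effect of a finite element discretization on very irregular domains is still to be determined. It would also be valuable to treat densities that approach zero or violate the Neumann condition.

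## A Proof of Theorem 3.1

For $y\ge0$ and $z\in\mathbb R$,
$$yz-e^z+1\le\phi(y):=y\log y-y+1.\tag{7}$$
Since $g(x)=\langle k_{1,x},g\rangle+\langle k_{1,x},Ag\rangle$ and $\phi(y)-1\le y^2$, it follows that
$$g(x)\le\int e^g+\lambda\|Ag\|^2+\Big(1+\frac1{4\lambda}\Big)\sigma_1(x)^2 .$$
Averaging over the sample shows that $L$ is bounded below. Next, when $L(g)$ and $L(g')$ are finite,
$$L(g)+L(g')-2L\Big(\frac{g+g'}2\Big)=\|e^{g/2}-e^{g'/2}\|^2+\frac\lambda2\|Ag-Ag'\|^2.$$
Along a minimizing sequence, $e^{g_k/2}$ and $Ag_k$ therefore converge in $L^2$, to limits $\sqrt{\hat f_\lambda}$ and $\hat z$ that do not depend on the sequence. As in Silverman (1982), subtracting $\log\int e^{g}$ from $g$ does not increase $L$. Hence $\int\hat f_\lambda=1$. □

**Lemma A.1.** *If $g_0\in D(A)$ and $f_0=e^{g_0}$ is a density, then*
$$\mathrm{KL}(\hat f_\lambda,f_0)+\lambda\|\hat z-Ag_0\|^2\le L(g_0)-\inf L.\tag{8}$$
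*Moreover, for every bounded $\psi\in D(A)$,*
$$P_n\psi-\int\hat f_\lambda\psi=2\lambda\langle\hat z,A\psi\rangle.\tag{9}$$

*Proof.* For $0<\theta<1$, expand the inequality $\inf L\le L((1-\theta)g_k+\theta g_0)$, let $k\to\infty$ and divide by $\theta$. This gives
$$\frac1\theta\int\Big[(1-\theta)\hat f_\lambda+\theta f_0-\hat f_\lambda^{1-\theta}f_0^\theta\Big]+\lambda(1-\theta)\|\hat z-Ag_0\|^2\le L(g_0)-\inf L.$$
The integrand is nonnegative, so Fatou's lemma as $\theta\to0$ yields (8). For (9), let $k\to\infty$ in $L(g_k+\varepsilon\psi)\ge\inf L$ and differentiate at $\varepsilon=0$. □

## B Proofs of Lemma 4.1 and Theorem 3.2

### B.1 Proof of Lemma 4.1

Write $W=W_n(\Lambda)$. Let $H$ be the spectral subspace of $A$ for $[0,\Lambda/2]$, with orthogonal projection $\Pi$. Its elements are smooth in $\Omega$, and it may be infinite-dimensional.

Consider finite-rank operators $\Sigma$ on $H$ with $0\le\Sigma\le I/n$. If $\Sigma$ has nonzero eigenvalues $\nu_i$ with orthonormal eigenfunctions $u_i$, put $F_\Sigma=(\sqrt{\nu_i}u_i)_i$. For measurable $w:\Omega\to[0,1]$ define
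$$\Phi(w,\Sigma)=\int(1-w)+\int\big(w-\tfrac12\big)|F_\Sigma|^2 .$$
The last term is $\operatorname{tr}[(w-\frac12)\Sigma]$. Thus $\Phi$ is affine in each variable and weak-* continuous in $w$. Moreover,
$$\min_w\Phi(w,\Sigma)=\int\min\{1,|F_\Sigma|^2\}-\frac12\int|F_\Sigma|^2.$$

Suppose that this minimum is positive, and put $F=F_\Sigma/\max\{1,|F_\Sigma|\}$. Projection onto the unit ball is 1-Lipschitz, so
$$\int|\nabla F|^2\le\int|\nabla F_\Sigma|^2\le\frac\Lambda2\int|F_\Sigma|^2\le\Lambda\int|F|^2 .$$
Also $|F|\le1$ and $\int(e\cdot F)^2\le\int(e\cdot F_\Sigma)^2\le1/n$. Hence $F$ is admissible. In all cases, therefore, $\min_w\Phi(w,\Sigma)\le W$.

The weights form a weak-* compact convex set. The minimax theorem (Fan, 1953) gives a single $w$ such that $\Phi(w,\Sigma)\le W$ for all $\Sigma$. Taking $\Sigma=0$ yields $\int(1-w)\le W$.

Let $\Theta=\Pi w\Pi$, acting on $H$, and let $S$ be its spectral subspace for $(3/4,1]$. If $n\Sigma$ is the projection onto a $k$-dimensional subspace of $S$, then $\Phi(w,\Sigma)\ge k/(4n)$. Thus $\dim S\le4nW$.

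Since $\mathbf 1_{[0,3/4]}(z)\le4(1-z)$ on $[0,1]$,
$$\operatorname{dist}(\Pi g,S)^2\le4\int(1-w)(\Pi g)^2\le8W\|g\|_\infty^2+8\|g-\Pi g\|^2 .$$
Finally, $\operatorname{dist}(g,S)^2=\operatorname{dist}(\Pi g,S)^2+\|g-\Pi g\|^2$, and $\|g-\Pi g\|^2\le(2/\Lambda)^s\|A^{s/2}g\|^2$. □

### B.2 The upper bound in (3)

With $R\Lambda^{-s}=2\rho_n$, the definition of $\rho_n$ forces $W_n(\Lambda)\le\rho_n$. Let $\bar u$ be the projection of $g_0$ onto $S$, so that $\|\bar u-g_0\|^2\le C\rho_n$. Let $Y$ be the norm of the functional $P_n-P$ on $S$. Then $\mathbb EY^2\le e^B\dim S/n\le C\rho_n$.

The functional $\int\Psi(u)-Pu$ is minimized at $g_0$, and $e^{-B}\le\Psi''\le e^B$. Comparing $\hat u$ with $\bar u$ in (6) gives
$$\tfrac12e^{-B}\|\hat u-g_0\|^2\le\tfrac12e^B\|\bar u-g_0\|^2+Y\|\hat u-\bar u\|.$$
Since $\|\hat u-\bar u\|\le\|\hat u-g_0\|$, we obtain $\mathbb E\|\hat u-g_0\|^2\le C\rho_n$.

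Clipping does not increase this error, and $z\mapsto e^{z/2}$ is Lipschitz on $[-B,B]$. Normalizing a vector at most doubles its distance from the unit vector $\sqrt{f_0}$. The Hellinger risk is therefore at most $C\rho_n$. Since $\rho_n\ge1/n$, the upper bound follows. □

### B.3 The lower bound in (3)

Let $F$ be $(n,\Lambda)$-admissible and put $\tau=\int|F|^2$. Because of the term $1/n$ in (3), it suffices to prove $\mathcal R_n\ge c\min\{\tau,R\Lambda^{-s}\}$ when $\tau\ge64/n$.

*A bounded random function.* Let $Z$ be standard Gaussian in $\mathbb R^k$. Put $\xi=Z\cdot F$, $t=1/(100\Lambda)$ and $u=e^{-tA}\sin\xi$. Then $|u|\le1$, $\|u\|\le\|\xi\|$ and $\mathbb E\|\xi\|^2=\tau$. Moreover,
$$\mathbb E\langle\sin\xi,\xi\rangle=\int|F|^2e^{-|F|^2/2}\ge e^{-1/2}\tau,\qquad \mathbb E\|\xi-e^{-tA}\xi\|^2\le t\int|\nabla F|^2\le\frac\tau{100}.$$
By self-adjointness and Cauchy–Schwarz, $\mathbb E\langle u,\xi\rangle\ge(e^{-1/2}-\frac1{10})\tau\ge\tau/2$.

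Redefine $u$ as zero on the event $\|\xi\|^2>12\tau$. Since $\mathbb E\|\xi\|^4\le3\tau^2$, this lowers $\mathbb E\langle u,\xi\rangle$ by at most $\tau/4$. Put $v=u-\int u$. As $\mathbb E(\int\xi)^2=|\int F|^2\le1/n$, centering lowers it by at most a further $\sqrt{\tau/n}\le\tau/8$. Together with the spectral theorem, this gives
$$\mathbb E\langle v,\xi\rangle\ge\tau/8,\qquad\mathbb E\|v\|^2\le\tau,\qquad\|A^{s/2}v\|^2\le C\Lambda^s\tau\ \text{ surely}.$$

*The prior.* Let $f_Z=e^{\alpha v}/\int e^{\alpha v}$, where $\alpha^2=c\min\{1,R/(\Lambda^s\tau)\}$. We have $|\log f_Z|\le2\alpha$. For small $c=c(s,B)$, it follows that $f_Z\in\mathcal F_s$ and $\alpha\le1/40$.

Draw the sample $X$ from $f_Z$. The $\chi^2$ divergence of $f_Z$ from the uniform density is at most $3\alpha^2\|v\|^2$. The mutual information therefore satisfies
$$I(Z;X)\le n\,\mathbb E\,\mathrm{KL}(f_Z,1)\le3n\alpha^2\tau .$$
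A law with mean $m$ has divergence at least $|m|^2/2$ from the standard Gaussian law. Applying this to the posterior, and using $\|z\cdot F\|^2\le|z|^2/n$, we get
$$\mathbb E\big\|\mathbb E[\xi\mid X]\big\|^2\le\frac2nI(Z;X)\le6\alpha^2\tau .$$

*The Bayes risk.* For $\bar v=\mathbb E[v\mid X]$,
$$\mathbb E\langle\bar v,\xi\rangle=\mathbb E\big\langle\bar v,\mathbb E[\xi\mid X]\big\rangle\le\sqrt6\,\alpha\tau\le\tau/16.$$
Hence $\mathbb E\langle v-\bar v,\xi\rangle\ge\tau/16$, and so $\mathbb E\|v-\bar v\|^2\ge\tau/256$.

Given any estimator $\hat f$, clip $\log\hat f$ to $[-B,B]$, subtract its mean and divide by $\alpha$. The result $\hat v$ satisfies $\alpha\|\hat v-v\|\le2e^{B/2}h(\hat f,f_Z)$. Since $\bar v$ minimizes the quadratic Bayes risk, $\mathcal R_n\ge c\alpha^2\tau$, as required. □

### B.4 Proof of (4)

Given a system of rooms, put $F_i=\psi_i\min\{1,(\sqrt n\|\psi_i\|)^{-1}\}$. The map $F=(F_i)$ is admissible and $\|F_i\|^2\ge\min\{|K_i|,1/n\}$. This proves the first inequality.

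For the second we use the following result (Jørgensen and Lang, 2022, Theorem 2 and Proposition 1, building on work of Fujiwara and Papasoglu).

> There is an absolute constant $c_0$ with the following property. Let a geodesic metric space admit a continuous injection into $\mathbb R^2$, and let $\ell>0$. Then the space is covered by three families of sets of diameter at most $c_0\ell$, and distinct sets in the same family are at distance at least $\ell$.

*A conformal metric.* Start from an admissible map with squared norm $\tau_0>0$. Apply $e^{-\varepsilon A}$ to its components, with $\varepsilon$ small, and append the constant component $n^{-1/2}$. The resulting map $F$ is smooth in $\Omega$ and satisfies
$$0<|F|^2\le2,\qquad\int(e\cdot F)^2\le\frac2n,\qquad\tau:=\int|F|^2\ge\frac{\tau_0}2,\qquad\int|\nabla F|^2\le2\Lambda\tau.$$
Let $\omega^2=\Lambda+|\nabla F|^2/|F|^2$, so that $\int\omega^2|F|^2\le3\Lambda\tau$. Let $d_\omega$ be the path metric on $\Omega$ with length element $\omega|dx|$. Along any path $|dF|\le|F|\,\omega|dx|$, so Gronwall's inequality gives
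$$|F(x)-F(y)|\le\big(e^{d_\omega(x,y)}-1\big)|F(y)|.\tag{10}$$

*Separated sets.* Put $r=1/(15c_0+6)$. Choose a compact set $\Omega_0\subset\Omega$ with $\int_{\Omega_0}|F|^2\ge\tau/2$, and a finite $r$-net $\mathcal Y$ of $\Omega_0$ for $d_\omega$. Join each pair of net points by a polygonal path in $\Omega$ whose $\omega$-length exceeds their distance by at most $r$.

The union of these paths, with its own $\omega$-length metric, is a compact geodesic space that injects continuously into the plane. Apply the covering result with $\ell=5r$ and intersect with $\mathcal Y$. This covers $\mathcal Y$ by three families of nonempty sets $\mathcal Y_i$. In the metric $d_\omega$ these sets have diameter at most $5c_0r$, and within each family they are at least $4r$ apart.

With $d_i=d_\omega(\cdot,\mathcal Y_i)$, define
$$K_i=\{d_i\le r\},\qquad O_i=\{d_i<2r\},\qquad\psi_i=\min\{1,(2-d_i/r)_+\}.$$
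The sets $K_i$ cover $\Omega_0$, so one family satisfies $\sum_i\int_{K_i}|F|^2\ge\tau/6$. Keep only that family. Its sets $O_i$ are disjoint, and each $\psi_i$ is locally Lipschitz with $|\nabla\psi_i|\le(\omega/r)\mathbf 1_{O_i}$ almost everywhere.

*Selecting the rooms.* Pick $y_i\in\mathcal Y_i$, and put $b_i=|F(y_i)|^2$ and $e_i=F(y_i)/|F(y_i)|$. Every point of $O_i$ is within distance $1/3$ of $y_i$. By (10),
$$b_i/4\le(e_i\cdot F)^2\le|F|^2\le9b_i/4\quad\text{on }O_i .$$
Consequently
$$b_i|K_i|\le8\min\{|K_i|,1/n\},\qquad\sum_ib_i|K_i|\ge\frac{2\tau}{27},\qquad\sum_ib_i\int|\nabla\psi_i|^2\le\frac{12\Lambda\tau}{r^2}.$$
The indices with $\int|\nabla\psi_i|^2>324r^{-2}\Lambda|K_i|$ contribute at most $\tau/27$ to $\sum_ib_i|K_i|$. The others form a system of rooms of rate at most $324r^{-2}\Lambda$, with $\sum_i\min\{|K_i|,1/n\}\ge\tau/216\ge\tau_0/432$. □

## C Proof of Theorem 3.3

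The first inequality follows from (8). In the rest of the proof, constants depend only on $B$. For $v\in D(A)$,
$$L(g_0)-L(g_0+v)\le2\lambda\|Ag_0\|^2+P_nv-\int(e^v-1)\,dP-\frac\lambda2\|Av\|^2.\tag{11}$$
We bound the right side by writing $P_n$ as a nonnegative density plus a Laplacian.

*A diffusion that preserves $P$.* The operator $A_0=f_0^{-1}A$ is associated with the form $\int|\nabla u|^2$ in $L^2(P)$, and has domain $D(A)$. Its resolvent preserves positivity, constants and $P$-integrals. By (1),
$$(I+tA_0)^{-1}u(x)=\int r_{t,x}u\,dP$$
for a probability density $r_{t,x}\in L^2(P)$ relative to $P$. These kernels have four properties:

(a) $v(x)=\int r_{t,x}v\,dP+t\langle r_{t,x},Av\rangle$ for $v\in D(A)$.

(b) $\int r_{t,x}\,dP(x)=1$ almost everywhere, because $P$-integrals are preserved.

(c) $t\,r_{t,x}$ is nondecreasing in $t$, by positivity and the resolvent identity for $(t^{-1}+A_0)^{-1}$.

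(d) $\int r_{t,x}^2\,dP\le2e^B\sigma_t(x)^2$. This follows by duality from
$$\|v+tA_0v\|^2_{L^2(P)}\ge e^{-B}\big(\|v\|^2+t^2\|Av\|^2\big)\ge\tfrac12e^{-B}\|v+tAv\|^2.$$

*A diffusion time for each observation.* Let $t_j=2^{-j}\sqrt\lambda$, and let $J(x)$ be the least $j\ge0$ with $\sigma_{t_j}(x)^2\le4^jn$. It is finite, because (1) gives $\sigma_t(x)^2\le Ct^{-d/2}$ for $t\le\delta(x)^2$. Writing $T=T_n(\lambda)$, the definition of $Q$ gives
$$\int J\,dP=\sum_{j\ge0}P(J>j)\le CT,\qquad\sum_{j\ge0}\int_{\{J=j\}}\frac{\sigma_{t_j}^2}{4^jn}\,dP\le CT.\tag{12}$$
Put $q_x=r_{t_{J(x)},x}$, and define
$$\tilde f=\frac1n\sum_iq_{X_i},\qquad U=\frac1n\sum_i2^{-J(X_i)}q_{X_i}.$$
By (a) and $\int Av=0$,
$$P_nv=\int\tilde fv\,dP+\sqrt\lambda\,\langle U-1,Av\rangle.$$
Insert this into (11), use (7), and take the supremum over $v$. We obtain
$$L(g_0)-\inf L\le2\lambda\|Ag_0\|^2+\int\phi(\tilde f)\,dP+\frac12\|U-1\|^2.\tag{13}$$

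*The quadratic term.* By (d) and (12), $\int\operatorname{Var}(U)\,dP\le CT$. By (c) and (b), $0\le\mathbb EU\le1$. Hence
$$\int(1-\mathbb EU)^2dP\le\int(1-\mathbb EU)\,dP=\int(1-2^{-J})\,dP\le CT.$$
Thus $\mathbb E\|U-1\|^2\le CT$.

*The entropy term.* Let $\eta(y)=y\log(1+y)$ for $y\ge0$. This function is increasing and satisfies
$$\phi(1+z)\le2\eta(|z|)\ \ (z\ge-1),\qquad\eta(2y)\le4\eta(y),\qquad\eta(y)\le y^2.$$
Put $\zeta_i=n^{-1}\mathbf 1\{J(X_i)\ge1\}q_{X_i}$ and $Y=\sum_i\zeta_i$. Since $0\le\tilde f-U\le Y$,
$$\phi(\tilde f)\le8(U-1)^2+8\eta(Y).$$
The inequality $\log(1+Y)\le\log(1+\zeta_i)+\sum_{l\ne i}\zeta_l$ and independence give
$$\mathbb E\,\eta(Y)\le n\,\mathbb E\,\eta(\zeta_1)+(\mathbb EY)^2.\tag{14}$$
When $J(x)\ge1$, Jensen's inequality and (d) yield
$$\int q_x\log(1+q_x/n)\,dP\le\log\big(1+2e^B4^{J(x)}\big)\le CJ(x).$$
By (12), the first term of (14) has $P$-integral at most $CT$.

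For the second term, write $\mathbb EY=\sum_{j\ge1}m_j$, where $m_j=\int_{\{J=j\}}r_{t_j,x}\,dP(x)$. By (b), $0\le m_j\le1$, and $\int m_j\,dP=P(J=j)$. Therefore $(\mathbb EY)^2\le2\sum_jjm_j$, whose $P$-integral is $2\int J\,dP\le CT$. This proves the bound with $T_n(\lambda)$.

Finally, (13) also holds with $J\equiv0$. In that case $\tilde f=U$, $\mathbb EU=1$ and $\phi(U)\le(U-1)^2$. Property (d) then gives the bound with $n^{-1}\int\sigma^2_{\sqrt\lambda}$. □

## D Proof of Theorem 3.4

Taking $\lambda=n^{-\beta}$ shows that (ii) implies (i).

Assume (i), and let constants depend on $C_1,\beta,B,R$. By Theorem 3.2, $\min\{W_m(\Lambda),R\Lambda^{-2}\}\le Cm^{-\beta}$ for all $m$ and $\Lambda$. Hence, for a suitable $C'\ge1$,
$$W_m(\Lambda)\le Cm^{-\beta}\quad\text{for all integers }m\ge C'\Lambda^{2/\beta}.\tag{15}$$
The next lemma turns this consequence of the minimax rate into control of the resolvent kernel.

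**Lemma D.1.** *Under (i), for $0<t\le1$ and $y>0$,*
$$Q(t,y)\le C\big(t^{-\gamma}/y+y^{-\beta}\big).$$

*Proof.* Let $\mathcal G=\{g\in D(A):\|g\|_\infty\le1,\ \|Ag\|\le1\}$. For $l\ge0$, apply Lemma 4.1 with $\Lambda=2^l$ and sample size $\lceil C'2^{2l/\beta}\rceil$, and replace each space by its sum with the preceding ones. By (15), the resulting increasing orthogonal projections $\Pi_l$ satisfy
$$\operatorname{rank}\Pi_l\le C2^{\gamma l},\qquad\sup_{g\in\mathcal G}\|g-\Pi_lg\|\le C2^{-l}.\tag{16}$$
The span of $\mathcal G$ contains $G_1(L^\infty)$, which is dense in $L^2$. Thus $\Pi_l\to I$ strongly.

We first show that, if $0\le w\le1$ and $\|w\|\le\varepsilon\le t$, then
$$\int w\,\sigma_t\le C\varepsilon^{1-\gamma/2}.\tag{17}$$
If $|\chi|\le w$, then $\|G_t\chi\|\le\varepsilon$. Also $G_t\chi\in\mathcal G$, because $G_t$ does not increase the supremum norm and $\|AG_t\|\le1/t$.

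Let $\Pi$ be a finite-rank orthogonal projection, and let $Z$ be a standard Gaussian vector in its range. With $\chi_Z=w\operatorname{sign}(G_tZ)$,
$$\sqrt{\frac2\pi}\int w(x)\|\Pi k_{t,x}\|\,dx=\mathbb E\int w\,|G_tZ|=\mathbb E\langle G_t\chi_Z,Z\rangle\le\sqrt{\operatorname{rank}\Pi}\,\sup_{|\chi|\le w}\|\Pi G_t\chi\|.$$
Choose $l_0$ with $2^{-l_0}\le\varepsilon<2^{1-l_0}$. Apply this estimate to $\Pi_{l_0}$, and to $\Pi_{l+1}-\Pi_l$ for $l\ge l_0$. By (16) and the triangle inequality,
$$\int w\,\sigma_t\le C\varepsilon2^{\gamma l_0/2}+C\sum_{l\ge l_0}2^{-l(1-\gamma/2)}.$$
Since $\beta>1/2$ means $\gamma<2$, this proves (17).

Now put $w_0=\min\{1,\sigma_t/\sqrt y\}$ and $Q=Q(t,y)=\|w_0\|^2$. Then $\int w_0\sigma_t\ge\sqrt y\,Q$. Apply (17) with $\varepsilon=\min\{t,\sqrt Q\}$ and $w=\varepsilon w_0/\sqrt Q$. The result is $Q\le C\varepsilon^{-\gamma}/y$.

If $\varepsilon=t$, this is the first term of the claimed bound. Otherwise $Q^{1+\gamma/2}\le C/y$, and $1+\gamma/2=1/\beta$ gives the second. □

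*(i) implies (ii).* For $\lambda\le1$, Lemma D.1 gives
$$T_n(\lambda)\le C\sum_{j\ge0}\Big(2^{-j(2-\gamma)}\frac{\lambda^{-\gamma/2}}n+4^{-j\beta}n^{-\beta}\Big)\le C\Big(\frac{\lambda^{-\gamma/2}}n+n^{-\beta}\Big).$$
Since $n^{-\beta}\le\max\{\lambda,n^{-1}\lambda^{-\gamma/2}\}$, Theorem 3.3 yields (ii).

*(i) implies (iii).* Take $m=\lceil\max\{1/a,C'\Lambda^{2/\beta}\}\rceil$. By (4) and (15),
$$N(a,\Lambda)\le mM_m(\Lambda)\le Cm^{1-\beta}\le C\big(a^{\beta-1}+\Lambda^\gamma\big).$$

*(iii) implies (i).* We have
$$M_n(\Lambda)\le\int_0^{1/n}N(a,\Lambda)\,da\le2C_3\big(\Lambda^\gamma/n+n^{-\beta}\big).$$
This is at most $4C_3n^{-\beta}$ when $\Lambda\le n^{\beta/2}$. For larger $\Lambda$, $R\Lambda^{-2}\le Rn^{-\beta}$. The planar form of Theorem 3.2 gives (i). □

## E Proof of Theorem 5.1

Constants may now depend on the domain. Let $a_j\asymp2^{-pj}$ be the area of an inner disc $K$ of generation $j$, and put $\Lambda_j=2^{qj}$. Let $\psi_K$ equal $1$ on $K$, decrease linearly in the radius to $0$ along the passage, and vanish elsewhere. Then
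$$\int\psi_K\le2a_j,\qquad\int|\nabla\psi_K|^2\le C\theta_j\le C\Lambda_ja_j.\tag{18}$$

### E.1 The lower bound in (a)

By (18), generation $j$ gives $\rho_n\ge c\min\{2^{-bj},2^j/n\}$. Optimizing over $j$ yields $\rho_n\ge cn^{-b/(b+1)}$.

A fixed ball in $\Omega$ contains at least $c\Lambda$ well separated discs of radius $\Lambda^{-1/2}$, for large $\Lambda$. Taking $\Lambda\asymp n^{1/3}$ yields $\rho_n\ge cn^{-2/3}$. Theorem 3.2 now gives the lower bound for large $n$, and monotonicity of $\mathcal R_n$ gives it for all $n$.

### E.2 The upper bound in (a)

Let $F$ be $(n,\Lambda)$-admissible and put $\tau=\int|F|^2$. For a set $D$ on which $F$ has mean $F_D$, admissibility gives $|D||F_D|^2\le1/n$. Thus
$$\int_D|F|^2\le\frac1n+\int_D|F-F_D|^2.\tag{19}$$

Let $\Omega'$ be the part of the domain outside all discs of radius $2r_j$. Call the annulus with radii $2r_j$ and $3r_j$ the *collar*. Extend $F|_{\Omega'}$ from each collar into the disc that it surrounds. By scale invariance, this produces a map on the whole square whose Dirichlet energy is at most $C\Lambda\tau$.

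Fix $\ell\le1$ and an integer $J\ge0$. Partition $\Omega'$ by a square grid of side comparable to $\ell$. The inner discs and passages are uniformly bi-Lipschitz images of rectangles. Those of generations $j\le J$ can therefore be divided into $O(2^J+\ell^{-2})$ cells with Poincaré constant $O(\ell^2)$.

Apply (19) and the Poincaré inequality to every cell, using the extension for the cells of $\Omega'$. If $\Omega_J$ denotes $\Omega'$ together with these generations, then
$$\int_{\Omega_J}|F|^2\le C\,\frac{2^J+\ell^{-2}}n+C\ell^2\Lambda\tau.\tag{20}$$
Since $|F|\le1$, the later generations contribute at most their area, which is $O(2^{-(p-1)J})$.

When $q>0$ there is a second bound on their contribution. Extend a passage radially from $r_j/2$ to $3r_j$. The extended passage, the inner disc and the collar each have Poincaré constant $O(r_j^2)$. The extended passage overlaps each of the other two in area at least $c\theta_jr_j^2$. Comparing means through these overlaps shows that their union $D$ satisfies
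$$\int_D|F|^2\le C\int_{\text{collar}}|F|^2+C\frac{r_j^2}{\theta_j}\int_D|\nabla F|^2.$$
Generations $j>J$ therefore contribute at most $C\int_{\Omega'}|F|^2+C2^{-qJ}\Lambda\tau$.

Take $\ell^2=c/(1+\Lambda)$ with $c$ small, and absorb the terms containing $\tau$. This gives
$$W_n(\Lambda)\le C\,\frac{2^J+\Lambda}n+C2^{-(p-1)J},$$
and the last term may be omitted when $q>0$ and $\Lambda\le c2^{qJ}$.

Choose $2^J\asymp n^{1/(b+1)}$. Use the full bound if $b=p-1$, and the bound without its last term if $b=2q$. In both cases $W_n(\Lambda)\le Cn^{-\beta}$ for $\Lambda\le cn^{\beta/2}$. Hence $\rho_n\le Cn^{-\beta}$, and Theorem 3.2 completes the proof of (a).

### E.3 Proof of (b)

The generations beyond $J$ lie in a strip whose height is exponentially small in $J$. The earlier ones are bounded by $O(2^J)$ arcs of bounded length. Hence $|\{\delta<\varepsilon\}|\le C\varepsilon^\kappa$ for some $\kappa>0$, and $\int\log(2+1/\delta)<\infty$.

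By (1), $\sigma_t^2\le C(t^{-1}+\delta^{-2})$. Summing over the scales in $T_n$ gives
$$T_n(\lambda)\le C\lambda^{-1/2}+C\int\log(2+1/\delta).$$
By (8) and Theorem 3.3 with $g_0=0$,
$$\lambda^2\,\mathbb E\|\hat z\|^2\le C\lambda T_n(\lambda)\le C\qquad(0<\lambda\le1).\tag{21}$$

Fix a generation $j$, and put $t=c/\Lambda_j$ with $c$ small. By (18),
$$\|\psi_K-G_t\psi_K\|^2\le t\|\nabla\psi_K\|^2\le a_j/4,$$
so $\int_KG_t\psi_K\ge a_j/2$.

Let $\psi$ be the sum of $G_t\psi_K$ over those rooms of generation $j$ that contain an observation. There are at most $n$ such rooms, so
$$0\le\psi\le1,\qquad\int\psi\le2na_j,\qquad\|A\psi\|\le C\Lambda_j\sqrt{na_j}.$$
If $X_i\in K$, then $\psi(X_i)\ge G_t\psi_K(X_i)$. Therefore $\mathbb EP_n\psi\ge2^ja_j/2$.

Identity (9) holds for every sample, so it applies to this data-dependent $\psi$. Also $\int\hat f_\lambda\psi\le2\int\psi+2h^2(\hat f_\lambda,1)$. Combining these facts with (21),
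$$2\,\mathbb E\,h^2(\hat f_\lambda,1)\ge2^ja_j\Big(\frac12-4n2^{-j}-C\sqrt{n\,2^{-(2-p-2q)j}}\Big).$$

Take the least $j$ with $2^{(2-p-2q)j}\ge C''n$, for a large constant $C''$. Since $0<2-p-2q<1$, we also have $2^j\ge C''n$, and the bracket is at least $1/4$. Finally, $2^ja_j\asymp n^{-(p-1)/(2-p-2q)}$, which proves (b). □
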